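# SLOWLY VANISHING VISCOSITY AND THE SELECTION OF EFFICIENT VALUES IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity-type approximation method of Chuong and Yao solves each regularized subproblem among the points that improve on the current iterate. The efficient value it finds therefore depends on how the viscosity is reduced. We ask whether this dependence disappears when the reduction is slow. We consider finite dimensional convex problems with a compact initial level set on which the objective is continuous, a fixed weight and a strongly convex viscosity. The answer is positive for all such problems exactly when the ordering cone has dimension at most two. It is positive in every dimension for polyhedral problems with quadratic viscosity. It can be negative for four $C^\infty$ strongly convex objectives on $\mathbb R^3$ with the Tikhonov viscosity.

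## 1. INTRODUCTION

We investigate which efficient value is produced by the *viscosity-type approximation* method (VTA) of Chuong and Yao [8] when the viscosity is removed slowly.

Throughout, $X$ and $Y$ are finite dimensional Hilbert spaces, $C\subset Y$ is a nontrivial pointed closed convex cone, and $y\preceq y'$ means $y'-y\in C$. The cone may have empty interior, and $\dim C$ denotes the dimension of its span. For a $C$-convex mapping $F:X\to Y\cup\{+\infty_C\}$ we consider the problem

$$\min{}_C\{F(x)\mid x\in X\}.\tag{1.1}$$

For $x\in\operatorname{dom}F$ let $\Omega(x)=\{x'\mid F(x')\preceq F(x)\}$. The point $x$ is *efficient* if $F$ is constant on $\Omega(x)$, and then $F(x)$ is an *efficient value*.

VTA needs a starting point $x_0$, a viscosity $G:X\to C$, a weight $h$ that is positive on $C\setminus\{0\}$, and a *schedule*, that is, two sequences $\alpha_n>0$ and $\beta_n\in[0,1]$ tending to zero. It computes

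$$z_n=\operatorname{argmin}\{\langle F(x)+\alpha_nG(x),h\rangle\mid x\in\Omega(x_n)\},\qquad x_{n+1}=(1-\beta_n)z_n+\beta_nx_n.\tag{1.2}$$

In [8] the weight may change from step to step. We keep it fixed in order to isolate the effect of the schedule. We also omit the stopping rule of [8], which does not affect the values $F(x_n)$. These values converge to an efficient value, which we call the *output*.

In scalar optimization the regularized minimizers lie on a viscosity curve that is independent of the schedule, and this curve selects a distinguished solution [1]. The constraint $x\in\Omega(x_n)$ changes the picture. Take $F(x)=((x-1)^2,(x-3)^2)$, $G(x)=(x^2,x^2)$, $C=\mathbb R^2_+$, equal weights, $x_0=0$ and $\beta_n=0$. If $\alpha_0\le1$, the first iterate $2/(1+\alpha_0)$ is already efficient, so every $F(x)$ with $1\le x<2$ is an output. If instead $\alpha_n$ starts large and decreases slowly, the output is close to $F(1)$. This suggests the following question.

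*Do all sufficiently slow schedules give nearly the same output?*

To our knowledge the question has not been raised before. The viscosity and Tikhonov-type methods in [6, 7, 8], like the proximal method in [3], are shown to approach the set of efficient or weakly efficient solutions. For an inertial system, Boţ and Sonntag [4] identify the limit as the point of least norm in the limiting level set. None of these results determines the limiting value itself.

Under assumptions (H1) and (H2) of Section 2 we prove the following.

- If $\dim C\le2$, the answer is positive without any smoothness, and the limit is determined by an explicit tracking rule (Theorem 3.3).
- If the problem is polyhedral and the viscosity is quadratic, the answer is positive for any number of objectives (Theorem 3.3). This covers multiobjective linear programming with a bounded initial level set.
- For every cone with $\dim C\ge3$ and every weight, the answer is negative for some linear objective on a compact convex set. This happens with the Tikhonov viscosity and the schedules $\alpha_n=c/(n+1)$, $c\to\infty$ (Theorem 4.1).
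- The answer can be negative for $m\ge4$ strongly convex $C^\infty$ objectives on $\mathbb R^3$, and for three such objectives on a ball (Theorem 4.2).

The closest earlier work lies outside vector optimization. For $\beta_n=0$, (1.2) is the incremental scheme of a rate-independent system whose energy is the value function $v$ of Section 2. Our passage to the limit adapts the energetic method of Mielke and Theil [12]; see also [11]. The uniqueness theorems of [12] require smoothness of the energy beyond second order or convexity of the stable sets, and neither is assumed here. The limit curves are steepest descent curves for a non-Euclidean gauge, for which the usual contraction argument is unavailable (cf. [13]). When $C$ is an orthant and $v$ is a least squares function, they correspond to the monotone lasso of Hastie, Taylor, Tibshirani and Walther [9].

Nonuniqueness is known for other evolution problems with constraints [2, 5]. The device of infinitely many switches accumulating at the initial time, with flat data in the smooth case, is familiar from unilateral mechanics [2]. Our examples use it to obtain exact statements about the discrete method.

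Section 2 collects the assumptions and the basic estimates. Section 3 introduces viscosity curves and proves the positive results. Section 4 contains the counterexamples.

## 2. PRELIMINARIES

As in [8], the *restricted polar* of $C$ for $r\in(0,1]$ is
$$K_r=\{h\in Y\mid\langle y,h\rangle\ge r\|y\|\,\|h\|\text{ for all }y\in C\}.$$
Put $\Omega_0=\Omega(x_0)$. Our *standing assumptions* are the following.

**(H1)** $F$ is $C$-convex, $\Omega_0$ is compact, and $F$ is continuous on $\Omega_0$.

**(H2)** $h\in K_r$, $\|h\|=1$, and $g=\langle G(\cdot),h\rangle$ is strongly convex on $X$ with modulus $\kappa>0$.

The hypotheses of [8, Theorem 3.4] imply (H1). Indeed, they make $\Omega_0$ a closed convex subset of a sublevel set of a coercive scalarization, and they make all scalarizations continuous on it. The *Tikhonov viscosity* $G(x)=\|x\|^2e$, with $e\in C\setminus\{0\}$, satisfies (H2).

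We write $\sigma(y)=\langle y,h\rangle$, $f=\sigma\circ F$, $E_t=g+tf$, $t_n=1/\alpha_n$ and $t_{-1}=0$. Thus $z_n$ minimizes $E_{t_n}$ on $\Omega(x_n)$, and

$$r\|y\|\le\sigma(y)\quad\text{for all }y\in C.\tag{2.1}$$

Let $M$ bound the oscillations of $f$ and $g$ on $\Omega_0$.

A schedule is *$\delta$-slow* if
$$0\le t_n-t_{n-1}\le\delta(1+t_{n-1})\quad\text{and}\quad\beta_n\le\delta\qquad\text{for all }n\ge0.$$
With $\beta_n=0$, examples are $\alpha_n=c/(n+1)$ and $\alpha_n=c(1+\delta)^{-n}$ for $c\ge1/\delta$. We say that VTA *selects* the value $\bar F$ if the outputs of all $\delta$-slow schedules tend to $\bar F$ uniformly as $\delta\to0$.

**Lemma 2.1.** *For every schedule, every $n$ and every $x\in\Omega(x_n)$,*

$$F(x_{n+1})\preceq F(x_n),\qquad E_{t_n}(x_{n+1})\le E_{t_n}(x_n),\tag{2.2}$$

$$E_{t_n}(x_{n+1})+\tfrac\kappa2\|x-z_n\|^2\le E_{t_n}(x)+\beta_nM(1+t_n).\tag{2.3}$$

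*Moreover, $F(x_n)$ converges to an efficient value $F_\infty$, and*

$$r\|F(x_{n+1})-F_\infty\|\le M\alpha_n+\beta_nM(1+\alpha_n).\tag{2.4}$$

*Proof.* Convexity gives (2.2) and $E_{t_n}(x_{n+1})\le E_{t_n}(z_n)+\beta_nM(1+t_n)$. Strong convexity then gives (2.3).

Take $x$ in the nonempty set $\bigcap_n\Omega(x_n)$. By (2.1) and (2.3), inequality (2.4) holds with $F(x)$ in place of $F_\infty$. Hence $F$ is constant on this intersection. The intersection contains $\Omega(x)$, so $x$ is efficient. ∎

Problem (1.1) is *polyhedral* if $C$ and $\operatorname{epi}F=\{(x,y)\mid F(x)\preceq y\}$ are polyhedra.

**Lemma 2.2.** *Suppose that $\dim C\le2$ or that (1.1) is polyhedral. Let $x^k\to x$ in $\Omega_0$, where $x$ is not efficient. Then $d(x',\Omega(x^k))\to0$ for every $x'\in\Omega(x)$.*

*Proof.* In the polyhedral case the sets $\Omega(x^k)$ are nonempty polyhedra $\{u\mid Au\le b^k\}$ with a fixed matrix $A$, and $Ax'\le\lim b^k$. Hoffman's bound [10] gives $d(x',\Omega(x^k))\le\text{const}\cdot\|(Ax'-b^k)_+\|\to0$.

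Let $\dim C=2$. In suitable linear coordinates on $\operatorname{span}C$ we have $C=\mathbb R^2_+$ and $F-F(x_0)=(f_1,f_2)$ on $\Omega_0$. There is $x''\in\Omega(x)$ with, say, $f_2(x'')<f_2(x)$. If $x$ minimizes $f_1$ on $\Omega_0$, then $f_1(x)\le f_1(x^k)$ for all $k$. Otherwise, move $x''$ slightly toward a minimizer of $f_1$ on $\Omega_0$, so that also $f_1(x'')<f_1(x)$. In both cases, for fixed $\varepsilon\in(0,1)$, the point $(1-\varepsilon)x'+\varepsilon x''$ lies in $\Omega(x^k)$ for large $k$. The case $\dim C=1$ is the same with a single coordinate. ∎

In the rest of this section and in Section 3 we normalize $F(x_0)=0$. For $y\in C$ define the *value function*

$$v(y)=\min\{g(x)\mid F(x)\preceq-y\},\tag{2.5}$$

and put $v=+\infty$ outside $C$. It is convex, and we denote its domain by $D$. A point $y\in D$ is *tight* if the unique minimizer in (2.5) satisfies $F(x)=-y$. It is *maximal* if $(y+C)\cap D=\{y\}$. A point $x\in\Omega_0$ is efficient exactly when $-F(x)$ is maximal.

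**Lemma 2.3.** *Let $\bar y$ be tight and $s\ge0$. If the slice $S=\{\bar y+d\mid d\in C,\ \sigma(d)=s\}$ meets $D$, then $v$ has exactly one minimizer on $S$.*

*Proof.* We may assume $s>0$. Let $\bar x$ be the minimizer in (2.5) for $\bar y$, and let $x^s$ minimize $g$ on
$$Q=\{x\in\Omega(\bar x)\mid f(x)\le f(\bar x)-s\}.$$
If $f(x^s)<f(\bar x)-s$, then $x^s$ minimizes $g$ on $\Omega(\bar x)$ locally, hence globally. This gives $x^s=\bar x$, which is impossible. So $-F(x^s)\in S$.

For $y\in S\cap D$ the minimizer in (2.5) belongs to $Q$. Hence $v(y)\ge g(x^s)$, with equality exactly when $y\preceq-F(x^s)$. By (2.1) this means $y=-F(x^s)$. ∎

A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use the following fact [14, Proposition 11.32 and Corollary 11.33].

**Lemma 2.4.** *Let $\varphi(x,u)$ be convex and piecewise linear-quadratic. If $u\mapsto\inf_x\varphi(x,u)$ is proper, then it is convex and piecewise linear-quadratic.*

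## 3. VISCOSITY CURVES AND SELECTION

Let $x_*$ minimize $g$ on $\Omega_0$. Put $y_*=-F(x_*)$, which is tight, and $s_0=\sigma(y_*)$.

**Definition 3.1.** A *viscosity curve* is a mapping $y:[s_0,s_1]\to D$, with $s_1\ge s_0$, that has the following properties.

(a) $y(s_0)=y_*$, $\sigma(y(s))=s$, $y(s)\preceq y(s')$ for $s\le s'$, and $y(s_1)$ is maximal.

(b) The function $w=v\circ y$ is convex and continuous on $[s_0,s_1)$. For $s$ in this interval, $y(s)$ is tight and

$$v(y(s)+d)\ge w(s)+w'_+(s)\,\sigma(d)\quad\text{for all }d\in C.\tag{3.1}$$

Inequality (3.1) says that no direction in $C$ raises $v$ more slowly, per unit of $\sigma$, than the curve does. By (2.1), viscosity curves are Lipschitz continuous.

**Proposition 3.2.** *Suppose that $\dim C\le2$ or that (1.1) is polyhedral. Every sequence of $\delta_k$-slow schedules with $\delta_k\to0$ has a subsequence whose outputs converge to $-y(s_1)$ for some viscosity curve $y$.*

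*Proof.* **Step 1:** *Compactness.* Consider a $\delta$-slow schedule and indices $n\le m$. By (2.2), $g(x_{j+1})-g(x_j)\le t_m(f(x_j)-f(x_{j+1}))$ for $j\le m$. Summation gives

$$E_{t_m}(x_{m+1})\le E_{t_m}(x_{n+1}).\tag{3.2}$$

Hence $E_{t_n}(x_{m+1})-E_{t_n}(x_{n+1})\le M(t_m-t_n)$, and (2.3) yields

$$\tfrac\kappa2\|x_{m+1}-z_n\|^2\le M(t_m-t_n)+\delta M(1+t_n).\tag{3.3}$$

For the $k$th schedule put $x^k(t)=x_{n+1}$, where $n\ge0$ is the least index with $t_n\ge t$. Then $t\le t_n\le t+\delta_k(1+t)$. By (3.3), used also with $m=n$,
$$\limsup_k\|x^k(t)-x^k(t')\|^2\le\frac{2M}{\kappa}|t-t'|.$$
A diagonal argument gives a subsequence that converges at every $t$ to a continuous mapping $x:[0,\infty)\to\Omega_0$.

**Step 2:** *Properties of the limit.* Inequality (2.3) with $n=0$ gives $x(0)=x_*$. From (2.2) and (3.2) we obtain

$$F(x(t'))\preceq F(x(t)),\qquad E_{t'}(x(t'))\le E_{t'}(x(t))\qquad(t\le t').\tag{3.4}$$

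If $x(t)$ is not efficient, then (2.3) and Lemma 2.2 give

$$E_t(x(t))\le E_t(x')\quad\text{for all }x'\in\Omega(x(t)).\tag{3.5}$$

By (2.1) and (3.4), the limit $\bar F=\lim_{t\to\infty}F(x(t))$ exists. By (2.4), all cluster points of the outputs lie within $M/(rt)$ of $F(x(t))$ for every $t>0$. So the outputs converge to $\bar F$.

Let $\bar x$ be a cluster point of $x(t)$ as $t\to\infty$. If $\bar x$ were not efficient, no $x(t)$ would be. Then (3.5) would give $f(x(t))-f(x')\le M/t$ for all $x'\in\Omega(\bar x)$, which forces $F(x')=F(\bar x)$. This contradiction shows that $-\bar F$ is maximal.

**Step 3:** *Change of parameter.* The function $s(t)=-f(x(t))$ is continuous and nondecreasing, starts at $s_0$, and tends to $s_1=-\sigma(\bar F)$. By (2.1), the formulas $y(s(t))=-F(x(t))$ and $y(s_1)=-\bar F$ define a mapping with property (a).

If $s(t)<s_1$, then $x(t)$ is not efficient. By (3.5), $x(t)$ is the minimizer in (2.5) for $y(s(t))$, so this point is tight. Also by (3.5),
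$$v(y(s(t))+d)\ge w(s(t))+t\,\sigma(d)\quad\text{for all }d\in C.$$
Together with (3.4) this gives, for $t<t'$ with $s(t')<s_1$,
$$t\,(s(t')-s(t))\le w(s(t'))-w(s(t))\le t'(s(t')-s(t)).$$
Hence $w$ is convex and continuous on $[s_0,s_1)$, and $w'_+(s)=\max\{t\mid s(t)=s\}$. This proves (b). ∎

When $\dim C=2$, choose a linear functional $\xi$ on $\operatorname{span}C$ with $C=\{|\xi|\le\sigma\}$. Let $\hat y(s)$ be the minimizer of $v$ on $\{y\in y_*+C\mid\sigma(y)=s\}$. By the proof of Lemma 2.3, $\hat y(s)=-F(x^s)$, where $x^s$ minimizes $g$ on $\Omega(x_*)$ subject to $f\le-s$. Thus $\hat y$ describes the ordinary viscosity curve of the scalar function $f$ on $\Omega(x_*)$, and it need not be monotone. We abbreviate $\xi(s)=\xi(y(s))$ and $\hat\xi(s)=\xi(\hat y(s))$.

**Theorem 3.3.** *Assume (H1), (H2) and one of the following conditions:*

(i) *$\dim C\le2$;*

(ii) *problem (1.1) is polyhedral and $g$ is quadratic.*

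*Then there is exactly one viscosity curve $y$, and VTA selects the efficient value $-y(s_1)$. If $\dim C=2$, the curve is determined by the following rule, valid for almost every $s$:*

$$|\xi'(s)|\le1,\qquad\xi'(s)=1\ \text{ if }\xi(s)<\hat\xi(s),\qquad\xi'(s)=-1\ \text{ if }\xi(s)>\hat\xi(s).\tag{3.6}$$

*Proof.* By Proposition 3.2, it suffices to show that two viscosity curves $y$ and $\tilde y$ agree on their common interval. They then end together, because the endpoint of the shorter one is maximal. This is trivial for $\dim C=1$.

**Step 1:** *Cones of dimension two.* Monotonicity makes $\xi(\cdot)$ 1-Lipschitz. Fix $s\in(s_0,s_1)$ at which $\xi$ and $w$ are differentiable. Suppose that $\xi(s)<\hat\xi(s)$ and $\xi'(s)<1$. Choose $c>0$ with $\xi'(s)+c(\hat\xi(s)-\xi(s))<1$, and put
$$y_\varepsilon=y(s)+c\varepsilon(\hat y(s)-y(s)).$$
For small $\varepsilon>0$, the vector $d=y_\varepsilon-y(s-\varepsilon)$ satisfies $\sigma(d)=\varepsilon$ and $|\xi(d)|\le\varepsilon$, so $d\in C$. By (3.1) at $s-\varepsilon$,
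$$v(y_\varepsilon)\ge w(s-\varepsilon)+\varepsilon w'_+(s-\varepsilon)=w(s)+o(\varepsilon).$$
On the other hand, convexity gives $v(y_\varepsilon)\le w(s)-c\varepsilon\,(w(s)-v(\hat y(s)))$, and $w(s)>v(\hat y(s))$ by Lemma 2.3. This is a contradiction. The other case is symmetric, so (3.6) holds.

Now let $\xi$ and $\tilde\xi$ be two 1-Lipschitz solutions of (3.6) with the same initial value. Where $\xi<\tilde\xi$, we have $\xi<\hat\xi$ or $\tilde\xi>\hat\xi$. In either case $\xi'\ge\tilde\xi'$ almost everywhere. Hence $|\xi-\tilde\xi|$ is nonincreasing, and it vanishes identically.

**Step 2:** *Local form of $v$ in the polyhedral case.* Let $[s_0,\bar s]$ be the largest interval on which the two curves agree, and suppose that both continue beyond $\bar s$. The point $\bar y=y(\bar s)$ is tight. For small $s\ge0$ put
$$V(s)=\min\{v(\bar y+d)\mid d\in C,\ \sigma(d)=s\},$$
and let $\hat d(s)$ be the unique minimizer given by Lemma 2.3. By Lemma 2.4, both $v$ and $V$ are piecewise linear-quadratic. So there are constants $\tau$ and $c$ with $V(s)=v(\bar y)+\tau s+cs^2$ for small $s\ge0$. Define
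$$u(d)=v(\bar y+d)-v(\bar y)-\tau\sigma(d)\qquad(d\in C).$$
For small $\sigma(d)$ we have $u(d)\ge c\,\sigma(d)^2$, with equality exactly at the points $\hat d(s)$.

Each polyhedral piece of $v$ either stays away from $\bar y$ or coincides near $\bar y$ with a cone having vertex $\bar y$. Consequently there is a constant $K$ such that every sufficiently small $d\in C$ with $u(d)<\infty$ satisfies
$$u(\lambda d)=\lambda\phi(d)+\lambda^2\psi(d)\quad(0\le\lambda\le2),\qquad|\psi(d)|\le K\sigma(d)^2,$$
for some numbers $\phi(d)$ and $\psi(d)$. Letting $\lambda\to0$ in $u(\lambda d)\ge c\lambda^2\sigma(d)^2$ shows that $\phi(d)\ge0$. Hence $\psi(d)\le u(d)$.

**Step 3:** *A monotone quantity.* For small $s>0$ let $d=d(s)=y(\bar s+s)-\bar y$, $\hat d=\hat d(s)$ and $W(s)=u(d(s))$. For $0<\lambda\le1$, the point $d+\lambda\hat d$ is the convex combination of $(1+\lambda)d$ and $(1+\lambda)\hat d$ with coefficients $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. By (3.1) and convexity,
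$$W(s)+\lambda sW'_+(s)\le u(d+\lambda\hat d)\le\phi(d)+(1+\lambda)\psi(d)+\lambda\big(\phi(\hat d)+(1+\lambda)\psi(\hat d)\big).$$
Subtract $W(s)=\phi(d)+\psi(d)$, divide by $\lambda$, and let $\lambda\to0$. Since $u(\hat d)=cs^2$, we obtain

$$sW'_+(s)\le\psi(d(s))+cs^2.\tag{3.7}$$

We use (3.7) twice. First, it gives $W'_+(s)\le(K+c)s$. So the nonnegative function $\Theta(s)=W(s)-cs^2$ is $O(s^2)$. Second, since $\psi(d(s))\le W(s)$, it gives $s\Theta'_+(s)\le\Theta(s)$. So $\Theta(s)/s$ is nonincreasing.

This quotient is nonnegative and tends to $0$ as $s\downarrow0$, so it vanishes. Therefore $y(\bar s+s)=\bar y+\hat d(s)$ for small $s$. The same holds for $\tilde y$, contrary to the choice of $\bar s$. ∎

## 4. FAILURE OF SELECTION

In both constructions VTA can follow either of two monotone paths issuing from $x_0$. The paths take turns being held back by a descent constraint, and they exchange roles infinitely often near $x_0$. A first step can therefore land on either path, however short that step is.

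**Theorem 4.1.** *Let $\dim C\ge3$, let $h\in K_r$ be a unit vector, and let $G(x)=\|x\|^2e$ on $X=\mathbb R^4$, where $e\in C$ and $\langle e,h\rangle=1$. There exist a mapping $F$ that is linear on a compact convex domain, a starting point $x_0$, constants $c_1,c_2>0$ and efficient values $\bar F_1\ne\bar F_2$ with the following property. For $i=1,2$ and every integer $k\ge1$, the schedule*
$$\alpha_n=\frac{4^kc_i}{n+1},\qquad\beta_n=0$$
*reaches $\bar F_i$ after finitely many steps. In particular, VTA selects no value.*

*Proof.* **Step 1:** *Two paths.* Let $Z$ be spanned by three linearly independent vectors of $C$. Choose linear coordinates $y=(s,\xi)\in\mathbb R\times\mathbb R^2$ on $Z$ with $s=\sigma(y)$, and let $|\cdot|$ be the Euclidean norm in these coordinates. Then
$$C\cap Z=\{(s,\xi)\mid s\ge0,\ \xi\in sB\}$$
for a compact convex set $B\subset\mathbb R^2$ with nonempty interior.

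All but countably many boundary points of $B$ have a unique supporting line. So there are two such points $b^1,b^2$ whose inner normals are linearly independent. We choose the coordinates $\xi_1,\xi_2$ to be these normals. Then $b^i$ minimizes $\xi_i$ on $B$, and $b^i+\varepsilon d\in B$ for small $\varepsilon>0$ whenever $d_i>0$. Fix $\varepsilon>0$ such that $b^1+\varepsilon(1,5)$ and $b^2+\varepsilon(5,1)$ belong to $B$.

For functions $\chi_i:(0,\infty)\to[0,1]$ with $\chi_i(4s)=\chi_i(s)$, define
$$a^1=(1-\chi_1)b^1+\chi_1\big(b^2+\varepsilon(5,1)\big),\qquad a^2=(1-\chi_2)b^2+\chi_2\big(b^1+\varepsilon(1,5)\big),$$
$$\xi^i(s)=\int_0^sa^i,\qquad y^i(s)=(s,\xi^i(s)),\qquad\Delta=\xi^1-\xi^2.$$
The paths $y^i$ are increasing for the order of $C$, and $y^i(4s)=4y^i(s)$.

Suppose first that, on $[1,4]$, $\chi_1$ and $\chi_2$ are the indicators of $(2,4)$ and $(1,2)$. Then $\Delta$ is affine on $[1,2]$ and on $[2,4]$, with
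$$\Delta(1)=\varepsilon(3,-1),\qquad\Delta(2)=\varepsilon(2,-6),\qquad\Delta(4)=\varepsilon(12,-4).$$
Hence

$$\Delta_1(s)>0>\Delta_2(s)\quad\text{for all }s>0.\tag{4.1}$$

By self-similarity, (4.1) survives small changes of $\chi_i$ in $L^1(1,4)$. So we may take $\chi_i$ smooth and vanishing outside $\mathcal J_i=\bigcup_{j\in\mathbb Z}4^jJ_i$, where $J_1\subset(2,4)$ and $J_2\subset(1,2)$ are compact intervals. Thus $a^i=b^i$ outside $\mathcal J_i$.

**Step 2:** *A convex function.* Choose smooth $\lambda_i\ge0$ on $(0,\infty)$ with zero set $\mathcal J_i$ and $\lambda_i(4s)=4\lambda_i(s)$. Put $q^1=(\lambda_1,0)$, $q^2=(0,\lambda_2)$ and $\pi=q^1-q^2$. Since $\mathcal J_1$ and $\mathcal J_2$ are disjoint, (4.1) gives $\langle\pi,\Delta\rangle>0$. The BFGS-type matrix
$$H=I-\frac{\Delta\Delta^{\top}}{|\Delta|^2}+\frac{\pi\pi^{\top}}{\langle\pi,\Delta\rangle}$$
is smooth in $s$ and positive definite, and it satisfies $H\Delta=\pi$ and $H(4s)=H(s)$. After multiplying $\lambda_1$, $\lambda_2$ and $H$ by a common constant, we may assume that $H\ge6I$. Set $\varphi(0)=0$ and, for $s>0$,
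$$\varphi(s,\xi)=Ns^2+\langle q^2(s),\xi-\xi^2(s)\rangle+\tfrac12\langle H(s)(\xi-\xi^2(s)),\xi-\xi^2(s)\rangle.$$

We have $\varphi(4y)=16\varphi(y)$, so the second derivatives of $\varphi-Ns^2$ are bounded on $(C\cap Z)\setminus\{0\}$. For large $N$, therefore, $\nabla^2\varphi\ge4I$ on this set.

By construction, $\nabla_\xi\varphi(y^i(s))=q^i(s)$. We can thus write

$$\nabla\varphi(y^i(s))=\tau_i(s)\,\sigma+\lambda_i(s)\,\ell_i,\qquad\ell_i(s',\xi')=\xi'_i-s'b^i_i.\tag{4.2}$$

The functional $\ell_i$ is nonnegative on $C\cap Z$ and vanishes at $(1,b^i)$. The function $\tau_i$ is smooth and satisfies $\tau_i(4s)=4\tau_i(s)$, and $\tau_i(s)-2Ns$ does not depend on $N$. Enlarging $N$, we make both $\tau_i$ increasing bijections of $(0,\infty)$.

**Step 3:** *The problem.* Let $T=\{y\in C\cap Z\mid s\le1\}$, $p=\varphi-|\cdot|^2$ and $\rho=\sqrt{R^2+p}$. On $T\setminus\{0\}$ we have $\nabla^2p\ge2I$, and $p$ and $\nabla p$ are bounded. Since
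$$\nabla^2\rho=\frac{\nabla^2p}{2\rho}-\frac{\nabla p\,\nabla p^{\top}}{4\rho^3},$$
the continuous function $\rho$ is convex on $T$ for large $R$. Define $x_0=(0,R)$ and
$$F(y,\zeta)=-y\quad\text{on}\quad\{(y,\zeta)\in\mathbb R^3\times\mathbb R\mid y\in T,\ \rho(y)\le\zeta\le\max_T\rho\},$$
with $F=+\infty_C$ elsewhere. The points with $s=1$ are efficient.

Let $\beta_n=0$. Each subproblem forces $\zeta=\rho(y)$, and then $\|x\|^2=R^2+\varphi(y)$. So (1.2) becomes

$$y_{n+1}=\operatorname{argmin}\{\varphi(y)-t_n\sigma(y)\mid y\in T,\ y-y_n\in C\},\qquad y_0=0.\tag{4.3}$$

**Step 4:** *The iterates.* Let $\theta_i=\max J_i$ and $c_i=1/\tau_i(\theta_i)$. The schedule in the theorem has $t_n=(n+1)t_0$ and $t_0=\tau_i(4^{-k}\theta_i)$. Put $\varsigma_0=0$ and $\varsigma_{n+1}=\min\{1,\tau_i^{-1}(t_n)\}$. We claim that $y_n=y^i(\varsigma_n)$, up to the first $n$ with $\varsigma_n=1$.

Assume this for some $n$ with $\varsigma_n<1$, and let $y'=y^i(\varsigma_{n+1})$, which is feasible in (4.3). We first check that

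$$\lambda_i(\varsigma_{n+1})\,\ell_i(y'-y_n)=0.\tag{4.4}$$

For $n=0$ this holds because $\varsigma_1=4^{-k}\theta_i\in\mathcal J_i$. Let $n\ge1$. For $j\ge-k$, the number $\tau_i(4^j\theta_i)=4^{j+k}t_0$ is an integer multiple of $t_0$. So no point $4^j\theta_i$ lies in $(\varsigma_n,\varsigma_{n+1})$. If $\lambda_i(\varsigma_{n+1})>0$, the interval $(\varsigma_n,\varsigma_{n+1}]$ therefore misses $\mathcal J_i$. Then $y'-y_n$ is a multiple of $(1,b^i)$, and (4.4) follows.

For $y$ feasible in (4.3), relations (4.2) and (4.4) give
$$(\nabla\varphi(y')-t_n\sigma)(y-y')=(\tau_i(\varsigma_{n+1})-t_n)(\sigma(y)-\varsigma_{n+1})+\lambda_i(\varsigma_{n+1})\,\ell_i(y-y_n).$$
The first term is zero if $\varsigma_{n+1}<1$ and nonnegative if $\varsigma_{n+1}=1$. The second term is nonnegative. Hence $y_{n+1}=y'$, which proves the claim.

The method thus reaches $\bar F_i=-y^i(1)$, and $\bar F_1\ne\bar F_2$ by (4.1). The schedules are $(4^{-k}/c_i)$-slow, so no value is selected. ∎

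Theorems 3.3 and 4.1 show that VTA selects a value for all data satisfying (H1) and (H2) if and only if $\dim C\le2$.

Smoothness does not restore selection. In the next theorem $K_r$ is a single ray, so the method of [8] leaves no choice of weight at all.

**Theorem 4.2.** *Let $X=\mathbb R^3$, $C=\mathbb R^m_+$, $r=m^{-1/2}$, $h=r(1,\dots,1)$ and $G(x)=\|x\|^2(1,\dots,1)$. For every $m\ge4$ there exist $F:\mathbb R^3\to\mathbb R^m$ with strongly convex $C^\infty$ components, a starting point $x_0$ and two different efficient values, each of which is the output of a $\delta$-slow schedule for every $\delta>0$. The same holds for $m=3$ with $F$ restricted to a closed ball.*

*Proof.* **Step 1:** *The objectives.* For $i=1,2$ choose smooth 1-periodic functions $\ell_i,\chi_i\ge0$ such that the zeros of $\ell_i$ form one interval per period, and
$$\ell_1+\ell_2>0,\qquad\ell_i\chi_i=0,\qquad\chi_i\not\equiv0.$$
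For small $\varepsilon>0$ and $a>0$, put $\omega(a)=\varepsilon\exp(-1/a)$ and
$$\eta_i(a)=\omega(a)^2\ell_i(1/a),\qquad\gamma_i(a)=\varepsilon^3\int_{1/a}^\infty\exp(-3\theta)\chi_i(\theta)\,d\theta,\qquad k_i=\frac{\gamma_i}{\eta_1+\eta_2},\qquad\nu_i=\frac{\eta_i}{k_i}.$$
The function $\gamma_i$ is positive and nondecreasing, and it is constant on every interval where $\eta_i>0$. It equals $\omega^3$ times a positive smooth periodic function of $1/a$.

Hence each of $\eta_i,\gamma_i,k_i,\nu_i$ is a positive power of $\omega$ times a smooth periodic function of $1/a$. Extended by zero for $a\le0$, these functions are $C^\infty$. They and each of their derivatives are $O(\varepsilon)$ on bounded sets.

Write $x=(a,\eta,b)$, and put $f_0(x)=a^2+\eta^2+(b-4)^2$ and $x_0=(0,0,3)$. Let $u_1$ and $u_2$ be the functions
$$k_1(a)(\eta+\eta_2(a))\qquad\text{and}\qquad k_2(a)(\eta_1(a)-\eta),$$
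multiplied by a fixed compactly supported smooth cutoff that equals $1$ near the ball $\{f_0\le1\}$. Define
$$f_1=f_0-u_1,\qquad f_2=f_0-u_2,\qquad f_3=f_0+u_1+u_2-4ma,\qquad f_j=f_0\quad(4\le j\le m).$$
These functions are strongly convex for small $\varepsilon$. Let $F=(f_1,\dots,f_m)$, restricted to the ball when $m=3$. In both cases every subproblem has the constraint $f_0\le1$, and its objective is a positive multiple of $\|x\|^2+t_n(f_0-4a)$.

**Step 2:** *Two paths.* Let $\rho_i(a)=(1-a^2-\eta_i(a)^2)^{1/2}$. Since $|\eta_i\eta_i'|=O(\varepsilon)a$, this function decreases from $1$ to $0$ on an interval $[0,a_i]\subset[0,1]$. On that interval define
$$x^1(a)=(a,\ \eta_1(a),\ 4-\rho_1(a)),\qquad x^2(a)=(a,\ -\eta_2(a),\ 4-\rho_2(a)).$$
Both paths start at $x_0$ and satisfy $f_0=1$. Along them, $(u_1,u_2)$ equals $(\gamma_1,0)$ and $(0,\gamma_2)$, respectively. So every component of $F$ is nonincreasing along both paths.

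Fix $i$, and for $0\le a<a_i$ put
$$\tau=\frac2{\rho_i}\Big(a-\nu_i\,\partial_au_i(x^i(a))\Big),\qquad\mu=\frac{8\nu_i}{\rho_i},\qquad\mu_0=\frac4{\rho_i}-1-\tau-\mu.$$
The bracket vanishes at $a=0$ and has derivative $1+O(\varepsilon)$. So $\tau$ is an increasing bijection of $[0,a_i)$ onto $[0,\infty)$. Moreover $\mu\ge0$ and $\rho_i\mu_0=4-\rho_i-2a+O(\varepsilon)>0$.

With these numbers frozen at a given parameter value, consider the convex Lagrangian

$$\|x\|^2+\tau(f_0-4a)+\mu_0f_0+\mu f_i=\|x\|^2+\Big(\frac4{\rho_i}-1\Big)f_0-4\tau a-\mu u_i.\tag{4.5}$$

At the corresponding point of the path $x^i$, its partial derivatives in $a$, $\eta$ and $b$ are
$$\frac{8a}{\rho_i}-4\tau-\mu\,\partial_au_i,\qquad\pm\Big(\frac{8\eta_i}{\rho_i}-\mu k_i\Big),\qquad2(4-\rho_i)-2\Big(\frac4{\rho_i}-1\Big)\rho_i.$$
All three vanish, so this point minimizes (4.5).

**Step 3:** *The schedules.* Given $\delta>0$, choose points $0=a^{(0)}<a^{(1)}<\cdots$ tending to $a_i$ such that:

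- $\eta_i(a^{(1)})=0$;
- they include the finitely many boundary points of $\{\eta_i=0\}$ in $(a^{(1)},a_i)$;
- $\tau(a^{(n+1)})-\tau(a^{(n)})\le\delta$ for all $n$.

This is possible because the zeros of $\eta_i$ in $(0,a_i)$ accumulate at $0$. The schedule $t_n=\tau(a^{(n+1)})$, $\beta_n=0$ is $\delta$-slow.

Suppose that $x_n=x^i(a^{(n)})$. The point $x'=x^i(a^{(n+1)})$ is feasible for the next subproblem, minimizes (4.5), and satisfies $f_0(x')=1$. If $\mu>0$ at $a^{(n+1)}$, then $\eta_i>0$ on $(a^{(n)},a^{(n+1)}]$. In that case $\gamma_i$ is constant on this interval, and $f_i(x')=f_i(x_n)$. The Karush–Kuhn–Tucker conditions therefore hold, and $x_{n+1}=x'$.

By induction, the output is $F(x^i(a_i))$. Its first two components are $(1-\gamma_1(a_1),\,1)$ for $i=1$ and $(1,\,1-\gamma_2(a_2))$ for $i=2$. These are different. ∎

**Remark 4.3.** The mapping in Theorem 4.2 is an arbitrarily small $C^\infty$ perturbation of a quadratic one. We do not know whether VTA always selects a value when the objectives and the viscosity are quadratic or real analytic. The case of three smooth objectives without constraints also remains open.
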